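\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoSINK}{\mathrm{PoSINK}}
\newcommand{\Rand}{\mathit{Random}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{The Price of Sinking of Coordination Mechanisms\\ with Rank-Based Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a coordination mechanism with rank-based utilities, each job chooses a machine, each machine orders its jobs by a priority list, and a job cares first about how many others finish before it. Lavie and Tamir showed that on $m$ identical machines, every pure Nash equilibrium has makespan at most $2-\frac1m$ times the optimum, just as without competition. An equilibrium need not exist, however. On identical machines, the long-run cost of best-response dynamics, known as the price of sinking, had been bounded only for unit-length jobs with a global priority list.

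We bound it for arbitrary job lengths and priority lists. If a uniformly random job best-responds in each step, then the worst-case price of sinking on $m$ identical machines is $\Theta(\sqrt m)$. The lower bound uses machine-dependent lists, and in it only one job ever acts differently from a cost minimizer. Both bounds rest on a connection to longest monotone subsequences.

Almost all of this loss can be avoided by choosing who moves. We give a polynomial-time deviator rule whose price of sinking on identical machines is $O(\log\log\log m)$, and a rule that achieves $3$ when these machines share a global list. The $O(\sqrt m)$ and $O(\log\log\log m)$ bounds extend to related machines, with an additional factor equal to the ratio between the highest and lowest rates.
\end{abstract}

\section{Introduction}

Classical scheduling theory assumes a planner who decides where every job runs. In many systems this decision belongs to the owners of the jobs, and the designer controls only the order in which each machine serves the jobs that come to it. A collection of such local policies is a \emph{coordination mechanism}~\cite{CKN04}. It induces a game, and it is usually judged by the makespan of the pure Nash equilibria (NE) of that game. On identical machines this is well justified: whatever the priority lists, jobs that minimize their completion times converge to a NE, and its makespan is within a factor $2-\frac1m$ of the optimum~\cite{RST21}.

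Users such as traders or bidders often care less about when they finish than about whom they finish ahead of. Lavie and Tamir~\cite{LT25} modeled this by coordination mechanisms with \emph{rank-based utilities}. They found that the bound $2-\frac1m$ still holds for every NE. They also found that two jobs on two machines may already have no NE, and that deciding whether a NE exists is NP-complete.

The price of anarchy therefore does not tell us what competition costs. When there is no NE, the jobs keep migrating forever, and what matters is the makespan along the way. For this reason~\cite{LT25} turned to \emph{sink equilibria}, and proposed steering the dynamics with a \emph{deviator rule}, which decides who moves next. They gave an efficient rule for unit-length jobs on identical machines with a global list, and left other rules for future work. We address the two general questions. How inefficient is competition when nobody steers the dynamics? How much of the loss can a deviator rule recover?

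\subsection{Notation and Problem Statements}

We use the model of~\cite{LT25}. A game $G$ has a set $J$ of $n$ jobs and $m\ge2$ machines. Job $j$ has length $p_j>0$. Machine $M_i$ has a rate $r_i$ and a \emph{priority list} $\pi_i$, which is a linear order of $J$. We scale the rates so that the highest is $1$, and denote the lowest by $r$. The machines are \emph{identical} if $r=1$, and $\G^P_m$ is the class of games on $m$ identical machines. The list is \emph{global} if all the $\pi_i$ coincide.

A profile $s$ assigns every job to a machine. Each machine processes its jobs in the order of its list, without preemption or idle time. The completion time of $j$ is $C_j(s)$, and the makespan is $C_{max}(s)=\max_jC_j(s)$. The minimum makespan is $OPT(G)$. Let $\varphi(x)$ be $1$, $\frac12$ or $0$ according to whether $x$ is positive, zero or negative. The \emph{rank} of $j$ is
\begin{equation}\label{eq:rank}
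rank_j(s)=1+\sum_{k\ne j}\varphi\bigl(C_j(s)-C_k(s)\bigr),
\end{equation}
so tied jobs receive their average position. A job minimizes the pair $\langle rank_j,C_j\rangle$ lexicographically. It is \emph{suboptimal} if its current machine is not a best response. A NE is a profile with no suboptimal job.

In each step of \emph{best-response dynamics} (BRD), one job is \emph{activated}. If it is suboptimal it moves to a best response, and otherwise it stays. Ties between best responses are broken by a fixed, possibly randomized, function of the profile. Our results hold for every such function. We consider two ways of choosing the activated job.
\begin{itemize}
\item In the \emph{random dynamics}, denoted $\Rand$, it is drawn uniformly from $J$. This is the usual setting for the price of sinking~\cite{GMV05,KCM24}.
\item Under a \emph{deviator rule}, it is a suboptimal job chosen as a function of the current profile.
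\end{itemize}
In both cases the profiles form a finite Markov chain, in which every NE is absorbing.

\begin{definition}
A \emph{sink equilibrium} of $G$ under the dynamics $D$ is a recurrent class $Q$ of this chain. Its cost $SC(Q)$ is the expected makespan under the stationary distribution on $Q$. The \emph{price of sinking} is $\PoSINK(G,D)=\max_Q SC(Q)/OPT(G)$. For a class of games we take the supremum over the class.
\end{definition}

Let $W=\sum_jp_j$ and $\Delta=\max\{W/m,\ \max_jp_j\}$. Since no rate exceeds $1$, we have $OPT(G)\ge\Delta$.

\subsection{Rank-Based vs.\ Cost-Based Dynamics}

A job that joins a machine delays everyone behind it, so good individual choices can add up to a bad schedule. Consider $m$ identical machines with a global shortest-first list. Machine $M_i$ holds a job of length $i\epsilon$, for a tiny $\epsilon$. There are $m$ more jobs, with distinct lengths in $(1,2)$, and none of them is on $M_1$. Activate these jobs from the lowest priority to the highest. Each of them chooses $M_1$, where it starts at time $\epsilon$. The final makespan exceeds $m$, while $OPT<3$.

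With cost-based utilities such a pile is temporary, because BRD converges. With rank-based utilities a job may prefer to start later, provided that it thereby delays a job that would have beaten it. Such moves can go on forever, and piles can then form again and again. In the example, the pile needs the activations to come in increasing order of priority. Under random activations, the longest run of this kind among $m$ jobs has length about $\sqrt m$. We show that this is the right order of magnitude.

\subsection{Related Work}

Coordination mechanisms were introduced by Christodoulou et al.~\cite{CKN04} and developed in~\cite{ILMS09,AJM08}. Ravindran Vijayalakshmi et al.~\cite{RST21} treated arbitrary machine-dependent lists. Recent work extends this analysis of equilibria to time-dependent processing times~\cite{BT26}. Rank-based utilities in resource selection were studied by Ashlagi et al.~\cite{AKT08} and by Rosner and Tamir~\cite{RT23}, without priority lists.

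The work closest to ours is that of Lavie and Tamir~\cite{LT25}, from which we take the model and the price of sinking of a deviator rule. For unit-length jobs on identical machines with a global list, their rule achieves at most $1+1/(2\ceil{n/m})$. They also give a game on two related machines whose price of sinking is $\frac{r+3}{4}+\frac1{2r}$ under every rule.

Sink equilibria are due to Goemans et al.~\cite{GMV05}. Berger et al.~\cite{BFNR11} compared random, round-robin and best-improvement dynamics. For cost-minimizing jobs on \emph{unrelated} machines under the policy of~\cite{AJM08}, they showed that all three can be arbitrarily worse than the price of anarchy. Konda et al.~\cite{KCM24} bound the price of sinking when utilities are nearly aligned with welfare. The effect of deviator rules on the equilibrium reached by convergent dynamics is studied in~\cite{FST17}.

We borrow several tools. Patience sorting and the first-moment bound on monotone subsequences are classical~\cite{H72,AD99}. The harmonic invariant in Section~\ref{sec:rules} is the standard analysis of the greedy algorithm for the cup game~\cite{DS87,A+03}. Lemma~\ref{lem:terminate} uses the monotonicity that underlies deferred acceptance~\cite{GS62}. Best responses have been made to simulate computations before, for example in~\cite{FP08}.

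\subsection{Our Results}

The table lists the worst-case price of sinking on $m$ identical machines with arbitrary job lengths.

\begin{center}
\begin{tabular}{lllll}
\hline
Utilities & Lists & Dynamics & Price of sinking & \\
\hline
cost-based & arbitrary & any & $2-\frac1m$ & \cite{RST21}\\
rank-based & arbitrary & random & $\Theta(\sqrt m)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
rank-based & arbitrary & worst deviator rule & $\Theta(m)$ & Corollary~\ref{cor:worst}\\
rank-based & arbitrary & dyadic rule & $O(\log\log\log m)$ & Theorem~\ref{thm:dyadic}\\
rank-based & global & lowest-priority rule & at most $3$ & Theorem~\ref{thm:global}\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:br} shows that a job seeking a low rank never accepts a very late start. This is the only property of the utilities that the $O(\sqrt m)$ and $O(\log\log\log m)$ bounds use.

Section~\ref{sec:random} determines the price of sinking of the random dynamics on identical machines up to a constant factor. Thus competition, which leaves the price of anarchy unchanged, raises the long-run inefficiency from a constant to $\Theta(\sqrt m)$. In the lower bound, a single competitive job drives a counter, and the counter keeps a population of cost-minimizing jobs from ever settling.

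Section~\ref{sec:rules} presents the two deviator rules. Their guarantees hold for \emph{every} profile visited after the first $n(m-1)$ moves, from any initial profile. We do not know whether $O(\log\log\log m)$ can be replaced by a constant.

On related machines our upper bounds for arbitrary lists become $O(\sqrt m/r)$ and $O(\log\log\log m\,/r)$. By the example of~\cite{LT25}, the factor $1/r$ is necessary already for $m=2$. Section~\ref{sec:classes} extends all the upper bounds to games with competition classes.

\section{Best Responses and Late Jobs}
\label{sec:br}

Fix a profile and a job $j$. Let $\sigma_i(j)$ be the total length of the jobs on $M_i$ that precede $j$ in $\pi_i$. If $j$ chooses $M_i$, then it starts at time $\sigma_i(j)/r_i$ and completes at time $\tau_i=(\sigma_i(j)+p_j)/r_i$.

Let $C^-_k$ be the completion time of job $k$ when $j$ is removed from the schedule, and put $F(t)=1+\sum_{k\ne j}\varphi(t-C^-_k)$. The function $F$ is nondecreasing. If $j$ chooses $M_i$, then the jobs behind it on $M_i$ finish after it, and every other job $k$ finishes at $C^-_k$. Hence the rank of $j$ on $M_i$ is
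\begin{equation}\label{eq:block}
F(\tau_i)-\beta_i,\qquad\text{where}\qquad \beta_i=\sum_{k\text{ behind }j\text{ on }M_i}\varphi(\tau_i-C^-_k)\ \ge 0 .
\end{equation}

\begin{lemma}\label{lem:prefer}
Job $j$ strictly prefers $M_i$ to $M_z$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\tau_i\le\sigma_z(j)/r_z$.
\item[(b)] $\tau_i<\tau_z$, and on $M_z$ job $j$ would be last or directly followed by a strictly longer job.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\tau_i<\tau_z$, and the rank on $M_i$ is at most $F(\tau_i)$. It suffices to show that the rank on $M_z$ is at least $F(\tau_i)$.

In case (a), a job $k$ behind $j$ on $M_z$ has $C^-_k>\sigma_z(j)/r_z\ge\tau_i$, so it contributes nothing to $F(\tau_i)$. Any other job contributes $\varphi(\tau_z-C^-_k)\ge\varphi(\tau_i-C^-_k)$ to the rank on $M_z$.

In case (b), every job $k$ behind $j$ on $M_z$ has $C^-_k>\tau_z$. So $\beta_z=0$, and the rank on $M_z$ is $F(\tau_z)\ge F(\tau_i)$.
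\end{proof}

In the proofs of the upper bounds we scale the lengths so that $\Delta=1$. Define the \emph{allowance} of $M_i$ to be $a_i=2r_i/r$. On identical machines $a_i=2$. A job $j$ on $M_i$ is \emph{late} if $\sigma_i(j)>a_i$.

\begin{corollary}\label{cor:late}
If $M_z$ is a best response of $j$, then $\sigma_z(j)\le a_z$. In particular, every late job is suboptimal.
\end{corollary}

\begin{proof}
Some machine $M_i$ has $\sigma_i(j)\le W/m\le1$, and hence $\tau_i\le2/r$. By Lemma~\ref{lem:prefer}(a), $\sigma_z(j)/r_z<2/r$.
\end{proof}

\begin{lemma}\label{lem:terminate}
Fix thresholds $\theta_1,\dots,\theta_m$. Consider a sequence of moves, each of which takes some job $j$ from a machine $M_i$ with $\sigma_i(j)>\theta_i$ to a machine $M_z$ with $\sigma_z(j)\le\theta_z$. The sequence has at most $n(m-1)$ moves.
\end{lemma}

\begin{proof}
Once $\sigma_i(j)>\theta_i$ holds, it holds for the rest of the sequence. Indeed, $\sigma_i(j)$ decreases only when a job $k$ that precedes $j$ leaves $M_i$, and after such a move $\sigma_i(j)\ge\sigma_i(k)>\theta_i$. So no job returns to a machine that it has left.
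\end{proof}

\section{Random Dynamics - The Price of Sinking}
\label{sec:random}

It is convenient to run the random dynamics in continuous time. Each job is activated at the points of its own Poisson process of rate $1$, independently of the other jobs. If $P$ is the transition matrix of the discrete chain, then the continuous chain has generator $n(P-I)$. The two chains therefore have the same recurrent classes and stationary distributions.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let $G$ be a game on $m$ related machines, with arbitrary lengths and lists, and let $K=\ceil{\sqrt m}$. The stationary distribution of every sink equilibrium of the random dynamics satisfies
\[
\E\bigl[e^{\,rC_{max}/\Delta}\bigr]\le e^{9K}.
\]
Consequently, $\PoSINK(G,\Rand)\le 9\ceil{\sqrt m}/r$.
\end{theorem}

\begin{proof}
Let $\Delta=1$, and fix a time $t$. Extend the Poisson processes to negative times, and let $A_j$ be the time from the last point of $j$ before $t$ until $t$. The variables $U_j=e^{-A_j}$ are independent and uniform on $(0,1]$. Let $\mathcal A$ be the event that $A_j<t$ for all $j$, that is, every job has been activated. Then $\Pr[\mathcal A]\ge1-ne^{-t}$.

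For each machine $M_i$ we place \emph{all} the jobs in a $K\times K$ grid. The \emph{column} of $j$ is $\ceil{KU_j}$, so a job in a lower column was last activated earlier. The \emph{row} of $j$ is $1+\lfloor \lambda/K\rfloor$, where $\lambda$ is the total length of the jobs of $J$ that follow $j$ in $\pi_i$. Since $\lambda<W\le K^2$, the row is at most $K$. The rows are not random, a job in a higher row has higher priority, and each row has total length at most $K+1$.

A \emph{staircase} is given by integers $1=u_1\le u_2\le\dots\le u_{K+1}\le K$. In column $y$ it contains the cells of rows $u_y,\dots,u_{y+1}$. It has at most $2K-1$ cells, and there are $\binom{2K-1}{K}\le4^K$ staircases. The \emph{length} of a staircase is the total length of the jobs in its cells. Let $V$ be the largest length of a staircase in any of the $m$ grids.

\begin{claim}\label{cl:stair}
On the event $\mathcal A$, the total length of the jobs on $M_i$ at time $t$ is at most $Ka_i+V$.
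\end{claim}

\begin{proof}
Let $S$ be the set of these jobs, and let $j\in S$. Every job of $S$ in a lower column and a higher row than $j$ was already on $M_i$, ahead of $j$, just after the last activation of $j$. At that moment $M_i$ was a best response of $j$. By Corollary~\ref{cor:late}, these jobs have total length at most $a_i$.

For $1\le y\le K+1$, let $u_y$ be the least $u\in\{1,\dots,K\}$ such that the jobs of $S$ in columns less than $y$ and rows greater than $u$ have total length at most $a_i$. The value $u=K$ always qualifies, $u_1=1$, and the sequence is nondecreasing. So it defines a staircase.

By the first paragraph, every job of $S$ in column $y$ lies in a row at least $u_y$. By the definition of $u_{y+1}$, the jobs of $S$ in column $y$ and rows greater than $u_{y+1}$ have total length at most $a_i$. Summing over the columns, the jobs of $S$ outside the staircase have total length at most $Ka_i$.
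\end{proof}

\begin{claim}\label{cl:mgf}
$\E[e^V]\le e^{7K}$.
\end{claim}

\begin{proof}
The length of a fixed staircase in a fixed grid is a sum of independent variables in $[0,1]$, one for each job. Its mean is at most $(2K-1)(K+1)/K\le2K+1$. Since $e^x\le1+(e-1)x$ on $[0,1]$, its exponential moment is at most $e^{(e-1)(2K+1)}$. Summing over grids and staircases gives
\[
\E[e^V]\le K^2\,4^K\,e^{(e-1)(2K+1)}\le e^{7K},
\]
where the last step uses $K\ge2$.
\end{proof}

By Claim~\ref{cl:stair}, on $\mathcal A$ the makespan at time $t$ is at most $\max_i(Ka_i+V)/r_i\le(2K+V)/r$. In every profile $rC_{max}\le W\le m$. Hence, at time $t$,
\[
\E\bigl[e^{rC_{max}}\bigr]\le e^{9K}+ne^{-t}e^m .
\]
Start from the stationary distribution of a sink equilibrium and let $t\to\infty$. This proves the first statement. The second follows from Jensen's inequality and $OPT(G)\ge\Delta$.
\end{proof}

\subsection{Lower Bound}

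\begin{theorem}\label{thm:lower}
For every $m$ there is a game $G\in\G^P_m$, with machine-dependent lists and $O(m)$ jobs, such that $\PoSINK(G,\Rand)=\Omega(\sqrt m)$. Hence $\PoSINK(\G^P_m,\Rand)=\Theta(\sqrt m)$.
\end{theorem}

The idea is to make the long jobs play patience sorting. There is a row of machines, called towers, and an activated long job goes to the first tower where no long job is ahead of it. In one unit of time a constant fraction of the long jobs is activated, and they fall on only $O(\sqrt m)$ towers. Left alone, they would eventually spread out. To prevent this, a counter made of short jobs closes the first $\Theta(\sqrt m)$ open towers once per unit of time, on average, so the sorting continues on fresh towers. When all the towers have been used, the counter reopens them.

\begin{proof}
We may assume that $m$ is large. Let $q$ be the largest multiple of $32$ with $q^2+2q+2\le m$, so $q=\Theta(\sqrt m)$. Put
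\[
B=2q,\qquad N=q^2/1024,\qquad \Lambda=10B,\qquad \eta=q^{-4}.
\]
The machines are the \emph{relays} $X_{-1},X_0,\dots,X_B$, the \emph{towers} $Y_1,\dots,Y_{q^2}$, and possibly some spare machines. For $1\le b\le q$, \emph{block} $b$ consists of the towers $Y_i$ with $(b-1)q<i\le bq$. The jobs are the following.
\begin{enumerate}
\item \emph{Switches} $c_0,\dots,c_B$. The length of $c_0$ is $4B+4$, and the others have length $2$.
\item A \emph{gate} $g_i$ of length $(q^2+i)\eta$ for each tower $Y_i$. The gates of one block have total length less than $1$.
\item A \emph{lid} for each machine. The lid of a tower $Y_i$ in block $b$ has length $\Lambda+i\eta-(4b+4)$. Every other lid has length $\Lambda+1$.
\item The jobs written $[x]$ in the table below. Each occurrence denotes a separate job of length $x$.
\item $N$ \emph{long jobs}, of lengths $2\Lambda+h/N$ for $h=1,\dots,N$.
\end{enumerate}
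The jobs of the first four kinds are \emph{short}. Every long job is longer than every short job. The list of each machine begins with its \emph{local} jobs, in the following order.
\[
\begin{array}{ll}
X_{-1}: & c_0,\ \text{lid}\\
X_0: & [2],\ c_0,\ [1],\ c_1,\ \text{lid}\\
X_b\ \ (1\le b<B): & [4b],\ c_b,\ [3],\ \text{the gates of block $b$ by increasing index (if $b\le q$)},\ c_{b+1},\ \text{lid}\\
X_B: & [4B],\ c_B,\ [3],\ [\frac14],\ [\frac14],\ \text{lid}\\
Y_i\text{ in block }b: & [4b+4],\ g_i,\ \text{lid}\\
\text{spare}: & \text{lid}
\end{array}
\]
The list continues with the other short jobs in any order, and ends with the long jobs from shortest to longest.

A profile is \emph{regular} if every short job is on a machine where it is local. In a regular profile, let $x_b=1$ if $c_b$ is on $X_b$, and $x_b=0$ if it is on $X_{b-1}$. Tower $Y_i$ is \emph{closed} if $g_i$ is on it, and \emph{open} otherwise. The \emph{offset} of a machine is the total length of the short jobs on it.

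The offset of $Y_i$ is $\Lambda+i\eta$ when it is open, and $\Lambda+(q^2+2i)\eta$ when it is closed. Every other machine has offset at least $\Lambda+1$. So, in increasing order of offset, the open towers come first, by index, then the closed towers, by index, and then the other machines. On each machine, the local jobs other than the lid have total length at most $4B+9<\Lambda$. Thus all offsets lie in $(\Lambda,2\Lambda)$. Placing the long jobs on distinct machines shows that $OPT(G)\le5\Lambda$.

\begin{claim}\label{cl:br}
In a regular profile every job has a unique best response, as follows.
\begin{enumerate}
\item[(i)] A short job chooses a machine on which it is local.
\item[(ii)] For $b\ge1$, switch $c_b$ chooses $X_b$ iff $x_{b-1}=1$. A gate of block $b$ chooses its tower iff $x_b=1$.
\item[(iii)] Switch $c_0$ chooses $X_0$ iff $x_B=0$.
\item[(iv)] A long job chooses the tower of least offset among those holding no long job of higher priority.
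\end{enumerate}
\end{claim}

\begin{proof}
(i) On a machine where it is local, a short job starts before $\Lambda$. On any other machine it starts after $\Lambda$, and it is last or followed by a long job. Apply Lemma~\ref{lem:prefer}(b). This settles the lids and the jobs $[x]$, each of which is local on one machine.

(ii) Each of these jobs is local on two machines, and on both it is directly followed by a longer job. By Lemma~\ref{lem:prefer}(b) it chooses the earlier start. Let $1\le b<B$. Switch $c_{b+1}$ starts at $4b+4$ on $X_{b+1}$, and a gate of block $b$ starts at $4b+4$ on its tower. On $X_b$, each of them starts in $[4b+3,4b+4)$ if $x_b=0$, and no earlier than $4b+5$ if $x_b=1$. Switch $c_1$ starts at $4$ on $X_1$, and at $3+(4B+4)x_0$ on $X_0$.

(iii) We use~\eqref{eq:block} with $j=c_0$. On $X_{-1}$ it completes at $4B+4$, with $\beta=0$. On $X_0$ it completes at $4B+6$, with $\beta\in\{1,2\}$, where $\beta$ counts the job $[1]$ and possibly $c_1$.

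Now remove $c_0$ from the schedule. Lids and long jobs finish after $\Lambda>4B+6$. All the remaining jobs finish before $4B+4$, except possibly the jobs $[3],[\frac14],[\frac14]$ of $X_B$. These three finish in $[4B+3,4B+3.5]$ if $x_B=0$, and in $[4B+5,4B+5.5]$ if $x_B=1$. Hence $F(4B+6)-F(4B+4)=3x_B$. The rank on $X_0$ minus the rank on $X_{-1}$ is therefore $3x_B-\beta$, which is negative if $x_B=0$ and positive if $x_B=1$.

(iv) On every machine a long job is last or followed by a longer job, so it chooses the earliest start. If the machine holds a long job of higher priority, the start exceeds $2\Lambda$. Otherwise the start equals the offset, which is less than $2\Lambda$. Since $N<q^2$, some tower is of the second kind.
\end{proof}

Observe that every job other than $c_0$ simply minimizes its completion time.

Call a regular profile \emph{legal} if $(x_0,\dots,x_B)$ has the form $1^k0^{B+1-k}$ or $0^k1^{B+1-k}$. By Claim~\ref{cl:br}, a legal profile has exactly one suboptimal switch, and BRD never leaves the legal profiles. The vector $x$ behaves as a twisted ring counter. Its bits turn to $1$ from left to right, then turn to $0$ from left to right, and so on, with a period of $2(B+1)=4q+2$ steps. The steps occur at rate $1$. They depend only on the activations of the switches, so they are independent of the activations of the gates and the long jobs.

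The legal profiles contain a sink equilibrium $Q$. We show that $SC(Q)=\Omega(\Lambda q)$. A \emph{lap} is the period between two successive entries of the counter into the state $0^{q+1}1^q$. The profiles at which laps begin form a finite Markov chain, and every lap has expected duration $4q+2$. By the ergodic theorem, it suffices to show that from every legal profile with this counter state,
\begin{equation}\label{eq:lap}
\E\Bigl[\int_{\text{lap}}C_{max}\,dt\Bigr]=\Omega(\Lambda N).
\end{equation}

Let the lap begin at time $0$. For $0\le b\le q$, let $t_b$ be the first time at which $x_b$ turns to $1$. Then $t_0$ is a sum of $q+1$ independent exponential variables of mean $1$, and the differences $t_b-t_{b-1}$ are independent exponential variables of mean $1$. A \emph{descending sequence} is a sequence of activations of long jobs, at increasing times, in which the priorities strictly decrease.

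Fix $b$ with $q/2<b\le q$, and consider the following events.
\begin{itemize}
\item[$E_1$:] $t_0\ge q/2$, every gate is activated in $[0,q/4]$, and every long job is activated in $[q/4,q/2]$.
\item[$E_2$:] For every $1\le d\le b$, we have $t_b-t_{b-d}\le8d$, and the interval $[t_b-8d,t_b]$ contains no descending sequence of length $dq/2$.
\item[$E_3$:] Over all $1\le a\le b-1$, there are at most $100q$ gates that belong to block $a$ and are not activated in $[t_a,t_{b-1}]$.
\item[$E_4$:] $t_b-t_{b-1}\ge2$, and at least $N/2$ long jobs are activated in $[t_{b-1},t_{b-1}+1]$.
\end{itemize}

\begin{claim}\label{cl:prob}
For large $q$, the four events hold together with probability at least $0.07$.
\end{claim}

\begin{proof}
The $o(1)$ terms below are for $q\to\infty$ and are uniform in $b$. Event $E_1$ fails with probability at most $\Pr[t_0<q/2]+(q^2+N)e^{-q/4}=o(1)$.

For $E_2$, Markov's inequality for $e^{(t_b-t_{b-d})/2}$ gives $\Pr[t_b-t_{b-d}>8d]\le(2e^{-4})^d$. These terms sum to less than $0.04$. Given $t_b$, the expected number of descending sequences of length $k=dq/2$ in $[t_b-8d,t_b]$ is at most
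\[
\binom Nk\frac{(8d)^k}{k!}\le\Bigl(\frac{8e^2Nd}{k^2}\Bigr)^k=\Bigl(\frac{e^2}{32d}\Bigr)^k\le4^{-dq/2}.
\]
These terms sum to $o(1)$.

For $E_3$, a gate of block $a$ is not activated in $[t_a,t_{b-1}]$ with probability $\E[e^{-(t_{b-1}-t_a)}]=2^{-(b-1-a)}$. The expected number of such gates is at most $2q$, so $E_3$ fails with probability at most $0.02$.

The first condition of $E_4$ has probability $e^{-2}>0.135$. The long jobs are activated in $[t_{b-1},t_{b-1}+1]$ independently, each with probability $1-1/e>1/2$, so the second condition fails with probability $o(1)$. In total, the four events hold with probability at least $0.135-0.04-0.02-o(1)$.
\end{proof}

\begin{claim}\label{cl:front}
If $E_1$ and $E_2$ hold, then throughout $[t_0,t_b)$ the tower $Y_{bq}$ is open and holds no long job.
\end{claim}

\begin{proof}
The bit $x_a$ is $0$ until time $t_a$. By $E_1$, the towers of block $a$ are therefore open from time $q/4$ until at least $t_a$. In particular, $Y_{bq}$ is open throughout $[t_0,t_b)$. A long job that is activated while all the towers are open chooses one of $Y_1,\dots,Y_N$. So at time $t_0$ no tower of index greater than $N$ holds a long job.

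Suppose that a long job moves to $Y_i$ after time $t_0$, where $i>N+1$, and that $Y_{i-1}$ is open at that moment. Then $Y_{i-1}$ has a smaller offset than $Y_i$. By Claim~\ref{cl:br}(iv) it holds a long job of higher priority, and that job moved there earlier, but after $t_0$.

Assume now that a long job moves to $Y_{bq}$ during $[t_0,t_b)$, and apply this observation repeatedly. We obtain a descending sequence of moves to $Y_i,Y_{i+1},\dots,Y_{bq}$, where either $i=N+1$, or $Y_{i-1}$ is closed at the time of the first move.

In the first case, the sequence lies in $[t_0,t_b]$ and has length $bq-N\ge bq/2$. This contradicts $E_2$ with $d=b$. In the second case, let $a$ be the block of $Y_{i-1}$. As this tower is closed, the first move occurs after $t_a$, so $a<b$. The sequence lies in $[t_a,t_b]$ and has length $bq-(i-1)\ge(b-a)q$. This contradicts $E_2$ with $d=b-a$.
\end{proof}

Assume that all four events hold. By Claims~\ref{cl:br}(iv) and~\ref{cl:front}, every long job activated during $[t_{b-1},t_b)$ chooses an open tower in one of the blocks $1,\dots,b$. For $a<b$, the bit $x_a$ is $1$ throughout $[t_a,t_b]$. So a tower of block $a$ can be open during $[t_{b-1},t_b)$ only if its gate is one of those counted in $E_3$. Including block $b$, this leaves at most $101q$ towers.

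By $E_4$, throughout the interval $(t_{b-1}+1,t_{b-1}+2)$ at least $N/2$ long jobs are on these towers. During this interval
\[
C_{max}\ \ge\ 2\Lambda\cdot\frac{N/2}{101q}\ =\ \frac{\Lambda N}{101q}.
\]
The intervals $[t_{b-1},t_b)$, for the $q/2$ values of $b$, are disjoint and lie within the lap. By Claim~\ref{cl:prob}, the left side of~\eqref{eq:lap} is at least $\frac q2\cdot0.07\cdot\frac{\Lambda N}{101q}=\Omega(\Lambda N)$.

Thus $SC(Q)=\Omega(\Lambda N/q)=\Omega(\Lambda q)$, while $OPT(G)\le5\Lambda$. The matching upper bound is Theorem~\ref{thm:upper} with $r=1$.
\end{proof}

\subsection{Other Orders of Activation}

One may instead draw the activated job uniformly from the set $Sub(s)$ of suboptimal jobs. The sequence of moves has the same law as before, but idle steps are no longer counted in the average.

\begin{corollary}\label{cor:jump}
On $m$ identical machines, if a uniformly random suboptimal job moves in each step, then the price of sinking is at most $9\ceil{\sqrt m}+\ln n$. It is $\Omega(\sqrt m)$ for some games with $n=O(m)$.
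\end{corollary}

\begin{proof}
The sink equilibria are those of the random dynamics. Consider one that is not a NE, and let $f$ be its stationary distribution under the random dynamics. The new stationary distribution is
\[
f'(s)=f(s)\,|Sub(s)|\big/\E_f|Sub|,\qquad\text{where } 1\le|Sub(s)|\le n .
\]
Hence $f'\le nf$, and the upper bound follows from Theorem~\ref{thm:upper} and Jensen's inequality.

In the game of Theorem~\ref{thm:lower}, a long job that is behind another long job is suboptimal. So during each of the unit intervals found above, $|Sub|\ge N/2-101q=\Omega(n)$. Therefore $\E_f[C_{max}\,|Sub|]=\Omega(n\Lambda q)$, and $\E_{f'}[C_{max}]=\Omega(\Lambda q)$.
\end{proof}

\begin{corollary}\label{cor:worst}
The worst-case price of sinking over all games in $\G^P_m$ and all deviator rules is $\Theta(m)$.
\end{corollary}

\begin{proof}
Every profile has makespan at most $W\le m\cdot OPT(G)$. For the lower bound, take the game of Theorem~\ref{thm:lower}. In a legal profile, let $Y$ be the tower of least offset. Choose the lowest-priority long job that is not on $Y$, if there is one and it is suboptimal. Otherwise choose a suboptimal short job.

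Start from a legal profile with all the long jobs on $Y$. Whenever $Y$ changes, the long jobs move to the new tower one by one, from the lowest priority to the highest, before any other job moves. So they always occupy at most two machines, and $C_{max}\ge N\Lambda=\Omega(m)\cdot OPT(G)$.
\end{proof}

\section{Deviator Rules - Efficient Sink Equilibria}
\label{sec:rules}

A deviator rule chooses which job moves, but not where it goes. By Lemma~\ref{lem:terminate}, moving late jobs always leads to a good profile. If that profile is not a NE, however, some job has to move again, and this may start a new cascade of late jobs. The difficulty is to keep the makespan low \emph{during} the cascades.

\subsection{Machine-Dependent Priority Lists}

If all jobs have the same length, one can follow a single surplus job from machine to machine. With several lengths, one arriving job may displace many, and the surplus multiplies. Our rule arranges the lengths in a binary tree, and ensures that two sibling groups never have a surplus at the same time.

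Let $\Delta=1$, let $H_m=1+\frac12+\dots+\frac1m$, and put
\[
\kappa=\ceil{\log_2H_m},\qquad d_m=\ceil{\log_2(\kappa+1)}=O(\log\log\log m).
\]
Partition the jobs into $\kappa+1$ classes, and give each job a \emph{weight} $w_j$.
\begin{itemize}
\item For $1\le k\le\kappa$, class $J_k$ contains the jobs with $2^{-k}<p_j\le2^{-k+1}$. Their weight is $2^{-k}$.
\item Class $J_{\kappa+1}$ contains the jobs with $p_j\le2^{-\kappa}$. Their weight is $p_j$.
\end{itemize}
Thus $w_j\le p_j\le2w_j$ for every job. Fix a binary tree of depth $d_m$ whose leaves are the classes. Each node stands for the union of the classes below it, so the root is $J$.

The \emph{capacity} of $M_i$ is the integer $\bar a_i=\ceil{a_i}+1$. The \emph{excess} of a node $S$ on $M_i$, denoted $e_i(S)$, is the total weight of the jobs of $S$ on $M_i$, minus $\bar a_i$. A node is \emph{heavy} if it has positive excess on some machine, and \emph{light} otherwise. Every ancestor of a heavy node is heavy.

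\paragraph{Dyadic Deviator Rule:}
If the root is light, choose any suboptimal job. Otherwise, take a heavy node $S$ with no heavy child and a machine $M_i$ that maximizes $e_i(S)$, and choose the last job of $S$ on $M_i$.

\medskip
In the second case, the jobs of $S$ on $M_i$ have total length greater than $a_i+1$, so the chosen job is late. By Corollary~\ref{cor:late} it is suboptimal. The rule is therefore well defined, and it is clearly computable in polynomial time.

\begin{theorem}\label{thm:dyadic}
Let $G$ be a game on $m$ related machines, with arbitrary lengths and lists. Under the dyadic rule, from any initial profile, BRD reaches within $n(m-1)$ moves a profile from which on the makespan is always at most $(8d_m+10)\Delta/r$. On identical machines the bound is $(6d_m+8)\Delta$. In particular,
\[
\PoSINK(G,\text{dyadic})=O(\log\log\log m)/r .
\]
\end{theorem}

\begin{proof}
For $1\le h\le m$, let $\mu_h=2^{-\kappa}\bigl(\frac1h+\frac1{h+1}+\dots+\frac1m\bigr)$. Note that $\mu_1\le1$. Call a profile \emph{safe} if it satisfies three conditions.
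\begin{enumerate}
\item All heavy nodes lie on one path from the root to a leaf.
\item For every $k\le\kappa$, we have $\sum_i\max\{e_i(J_k),0\}\le2^{-k}$.
\item For every $h$ and every set of $h$ machines, the average of $e_i(J_{\kappa+1})$ over the set is at most $\mu_h$.
\end{enumerate}
If the root is light, then all nodes are light and the profile is safe. As long as the root is heavy, the rule moves late jobs. By Corollary~\ref{cor:late} and Lemma~\ref{lem:terminate} with $\theta_i=a_i$, a safe profile is reached within $n(m-1)$ moves.

\begin{claim}\label{cl:closed}
If the profile is safe and the job chosen by the rule moves to any machine, then the new profile is safe.
\end{claim}

\begin{proof}
Let $j$ be the chosen job. By condition 1 and the rule, every node that is heavy before the move contains $j$. The excesses of nodes that do not contain $j$ are unchanged. So every node that is heavy after the move also contains $j$, and condition 1 still holds.

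For conditions 2 and 3 we need only consider the class $J_k$ of $j$. Suppose first that it is light before the move. Then after the move at most one machine has positive excess for $J_k$, and this excess is at most $w_j$. Condition 2 follows because $w_j=2^{-k}$ when $k\le\kappa$. Condition 3 follows because $w_j/h\le\mu_h$ when $k=\kappa+1$.

Suppose now that $J_k$ is heavy. Then it is the node selected by the rule, and $j$ leaves a machine $M_i$ of maximum excess for $J_k$.

If $k\le\kappa$, then all excesses of $J_k$ are integer multiples of $2^{-k}$. By condition 2, $M_i$ has excess exactly $2^{-k}$, and no other machine has positive excess. Removing $j$ makes $J_k$ light, and placing it on its new machine adds at most $2^{-k}$ to the sum in condition 2.

If $k=\kappa+1$, let $I$ be a set of $h$ machines. If $M_i\in I$, then the total excess of $I$ does not increase. Otherwise $h<m$. Since $M_i$ has maximum excess, the average over $I$ before the move is at most the average over $I\cup\{M_i\}$, which is at most $\mu_{h+1}$. After the move it is at most $\mu_{h+1}+2^{-\kappa}/h=\mu_h$.
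\end{proof}

\begin{claim}\label{cl:load}
In a safe profile, the jobs on $M_i$ have total length at most $2\bigl((d_m+1)\bar a_i+1\bigr)$.
\end{claim}

\begin{proof}
Take a path from the root to a leaf $J_k$ that contains all the heavy nodes. The set $J$ is the disjoint union of $J_k$ and at most $d_m$ siblings of nodes on this path. The siblings are light, so each has weight at most $\bar a_i$ on $M_i$. By condition 2, or by condition 3 with $h=1$, the class $J_k$ has weight at most $\bar a_i+1$ on $M_i$. Finally, $p_j\le2w_j$ for every job.
\end{proof}

On identical machines $\bar a_i=3$, and Claim~\ref{cl:load} gives makespan at most $6d_m+8$. In general $\bar a_i\le2r_i/r+2\le4r_i/r$, and dividing by $r_i$ gives makespan at most $(8d_m+10)/r$. Every sink equilibrium contains a safe profile, so by Claim~\ref{cl:closed} all of its profiles are safe.
\end{proof}

\begin{remark}
On identical machines, consider the simpler rule that moves a suboptimal job of largest completion time. Whenever the makespan exceeds $3\Delta$, it moves a late job from a most loaded machine. The argument for condition 3 applies with all jobs in one class, $w_j=p_j$, and $1$ in place of $2^{-\kappa}$. It shows that this rule has price of sinking at most $3+H_m$.
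\end{remark}

\subsection{Global Priority List}

For identical machines with a global list, a constant bound is possible. Call a job \emph{tardy} if it starts after time $W/m$.

\paragraph{Lowest-Priority Deviator Rule:}
Choose the tardy job of lowest priority. If no job is tardy, choose any suboptimal job.

\begin{theorem}\label{thm:global}
Let $G$ be a game on identical machines with a global list and arbitrary lengths. Under the lowest-priority rule, from any initial profile, BRD reaches within $n(m-1)$ moves a profile from which on the makespan is always at most $3\Delta$. In particular, the price of sinking is at most $3$.
\end{theorem}

\begin{proof}
Let $j$ be the tardy job of lowest priority, and let $M_z$ be any machine with $\sigma_z(j)>W/m$. A job on $M_z$ with lower priority than $j$ would be tardy, so $j$ would be last on $M_z$. Some machine $M_i$ has $\sigma_i(j)\le W/m$, and by Lemma~\ref{lem:prefer}(b) job $j$ strictly prefers it to $M_z$. So $j$ is suboptimal, and it is not tardy after its move. By Lemma~\ref{lem:terminate}, within $n(m-1)$ moves we reach a profile with no tardy job.

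A machine with no tardy job has load at most $W/m+\max_kp_k\le2\Delta$. It remains to show that every move goes to such a machine, since its load is then at most $3\Delta$ after the move. This is clear if no job is tardy. Otherwise, a tardy job on the destination would precede $j$, and $j$ would be tardy after its move. We have just seen that it is not.
\end{proof}

\section{Extension: Games with Competition Classes}
\label{sec:classes}

In the extended model of~\cite{RT23,LT25}, the jobs are partitioned into classes, and a job is ranked only against its own class. More generally, let each job $j$ have an arbitrary set of competitors, and restrict the sum in~\eqref{eq:rank} to that set.

\begin{theorem}
Theorems~\ref{thm:upper}, \ref{thm:dyadic} and~\ref{thm:global} hold for arbitrary sets of competitors.
\end{theorem}

\begin{proof}
Restrict the sums defining $F$ and $\beta_i$ to the competitors of $j$. The proof of Lemma~\ref{lem:prefer} compares these sums term by term, so it remains valid. The three theorems use the utilities only through that lemma.
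\end{proof}

\section{Conclusions and Directions for Future Work}

On identical machines, the price of anarchy does not distinguish rank-seeking jobs from cost-minimizing ones. The price of sinking does: under random best responses its worst case rises from $2-\frac1m$ to $\Theta(\sqrt m)$. A system that can choose the next mover recovers all but a factor $O(\log\log\log m)$, without changing the priority lists and without knowing whether an equilibrium exists.

Three questions remain open. First, is there a deviator rule with constant price of sinking for machine-dependent lists? We have no superconstant lower bound that applies to all rules on identical machines. Second, our $\Omega(\sqrt m)$ construction uses machine-dependent lists, and the random dynamics may be more efficient under a global list. Third, on related machines, the factors $\sqrt m$ and $1/r$ in Theorem~\ref{thm:upper} are each necessary, but we do not know whether their product is.

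\end{document}
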